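\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Stable Step-Sizes for Back-Propagation through\\ Dual-Decomposition on Binary CRFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conditional random field (CRF) can be trained jointly with a neural network by unrolling a dual-decomposition solver. Wang et al.\ proposed a parallel solver for this purpose and proved that it is monotone at step-size $1/n$, where $n$ is the size of the largest sub-problem. Here we ask whether this guarantee can be extended to the gradients, for CRFs with two labels and in the worst case over potentials. At step-size $1/n$ it cannot. On their decomposition of the $n\times n$ grid, the gradient can grow exponentially with the number of iterations for every step-size between $C\log^2 n/n^2$ and $1/n$. We show that this is nearly sharp: for step-sizes up to about $\pi^2/n^2$ the growth is at most linear, on every decomposition into chains. For other trees the answer depends on the spectral radius $\rho$ of the adjacency matrix. If $\rho<2$, that is, for Dynkin diagrams, step-size $2-\rho$ gives at most linear growth. If $\rho>2$, some decomposition into copies of the tree has exponential growth at every step-size in $(0,1/n]$. The lower bounds use bounded potentials for the max operator, and rescaled potentials for the smoothed-max operator.
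\end{abstract}

\section{Introduction}
\label{sec:intro}
A common way to combine a convolutional network with a CRF is to run a fixed number of inference iterations and back-propagate through them~\cite{crfrnn}. Wang et al.~\cite{wang} do this with dual-decomposition~\cite{komodakis}. They split the pixel grid into chains, compute max-marginals on all chains in parallel, and move them towards their average at all pixels at once. Building on~\cite{sontag,yarkony}, they prove that the dual objective does not increase at step-size $1/n$, where $n$ is the number of vertices in the largest sub-problem. By convexity the same holds for smaller steps. Their result covers both the max operator and the smoothed-max of~\cite{mensch}.

Monotonicity describes the forward pass, and so does most of the related theory. Fixed points of tree-reweighted message passing solve the linear relaxation when there are two labels~\cite{kw}, and the iterates of sequential max-marginal averaging converge~\cite{vw}. Training, however, uses derivatives of the iterates. Converged marginals of strongly convex relaxations are Lipschitz in the potentials~\cite{wainwright}, but this says nothing about a truncated solver. For gradient descent on quadratics, large steps cause a temporary rise in the error of the unrolled Jacobian, and reducing the step by a constant factor removes it under suitable assumptions~\cite{scieur} (see also~\cite{mehmood}). We find a much wider gap for dual-decomposition. The gradient can grow exponentially while the forward pass converges geometrically, and the step must shrink by a factor of almost $n$ to prevent this. To our knowledge, no step-size threshold of this kind was known for these layers.

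We make three contributions, all for two labels and in the worst case over potentials:
\begin{enumerate}
\item If every sub-problem is a tree of spectral radius at most $\rho<2$, then step-sizes $\alpha\le 2-\rho$ give gradients that grow at most linearly with depth (Theorem~\ref{thm:stable}). For chains this threshold is asymptotic to $\pi^2/n^2$.
\item For general graphs, we show that the threshold for chains is asymptotically optimal within a factor of $4$ (Theorem~\ref{thm:chains}). For a tree with $\rho>2$, no step-size in $(0,1/n]$ is safe (Theorem~\ref{thm:trees}).
\item On the grid decomposition of~\cite{wang} we obtain exponential growth for $C\log^2n/n^2\le\alpha\le1/n$ (Theorem~\ref{thm:strided}). With only rows and columns, $n$ even, and attractive potentials, we obtain it for $Cn^{-4/3}\le\alpha\le1/n$ (Theorem~\ref{thm:plain}). At $\alpha=1/n$ both examples gain a constant factor per iteration, independent of $n$.
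\end{enumerate}

\section{Unrolled Dual-Decomposition for Binary CRFs}
\label{sec:setting}
Consider a graph with labels $\{0,1\}$, unary potentials $\psi_i$ and pairwise potentials $\phi_{ij}$, whose sum is to be maximized. A decomposition is a set $\T$ of trees, each with at least one edge, that covers every vertex at least once and every edge exactly once. Tree $t$ has vertex set $V^t$, and $\T(i)$ is the set of trees containing $i$. We write
\[
n=\max_t|V^t|,\qquad d=\max_i|\T(i)|,\qquad D=\sum_t|V^t| .
\]
For $\gamma>0$ the smoothed-max is $\max_\gamma(u_1,u_2,\dots)=\gamma\log\sum_l e^{u_l/\gamma}$, and $\max_0$ is the ordinary maximum.

Each tree holds its own unary potentials $\psi^t_i$. Its max-marginal $\mu^t_i(l)$ is the $\max_\gamma$ of the scores of its labelings that give $i$ the label $l$. With two labels only differences matter, so we work with the \emph{fields} $x^t_i=\psi^t_i(1)-\psi^t_i(0)$ and with $m^t_i(x)=\mu^t_i(1)-\mu^t_i(0)$. The update of~\cite{wang} with step-size $\alpha$ becomes
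\begin{equation}
\label{eq:update}
F(x)=x-\alpha\,\Pi m(x),\qquad (\Pi y)^t_i=y^t_i-\frac1{|\T(i)|}\sum_{t'\in\T(i)}y^{t'}_i .
\end{equation}
Note that $\Pi$ is an orthogonal projection. The network starts from the even split $\psi^t_i=\psi_i/|\T(i)|$, with fields $x^{(0)}$, and computes $x^{(K)}=F^K(x^{(0)})$. It passes the logits
\[
o_i=\sum_{t\in\T(i)}m^t_i(x^{(K)})
\]
to the cross-entropy loss. Let $L_K(\gamma)$ be the largest Lipschitz constant of a map $(\psi,\phi)\mapsto o_i$, with the maximum norm on potentials. Equivalently, it is the essential supremum of the $\ell_1$ norm of the gradient of a logit.

Scaling the potentials and $\gamma$ by a common positive factor scales the logits by that factor. Hence $L_K(\gamma)$ is the same for all $\gamma>0$. Since the logits converge pointwise as $\gamma\to0$, we have
\begin{equation}
\label{eq:gamma}
L_K(\gamma)\ge L_K(0)\qquad\text{for all }\gamma>0 .
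\end{equation}
It is therefore enough to prove lower bounds for $\gamma=0$, where our examples have potentials in $[-2,2]$. For a fixed $\gamma>0$, Eq.~\eqref{eq:gamma} uses these potentials multiplied by a factor that depends on $K$.

On a single tree, dynamic programming gives
\begin{equation}
\label{eq:dp}
m_i=x_i+\sum_{j\sim i}\nu_{ji},\qquad \nu_{ij}=g_{ij}(m_i-\nu_{ji}),
\end{equation}
where $\nu_{ij}$ is the message from $i$ to $j$ and
\[
g_{ij}(u)=\max\nolimits_\gamma\big(u+\phi_{ij}(1,1),\,\phi_{ij}(0,1)\big)-\max\nolimits_\gamma\big(u+\phi_{ij}(1,0),\,\phi_{ij}(0,0)\big).
\]
Up to a constant, $g_{ij}$ is a difference of two translates of the convex, non-decreasing, $1$-Lipschitz function $\max_\gamma(u,0)$. It is thus $1$-Lipschitz. If the edge is \emph{attractive}, meaning $\phi_{ij}(0,0)+\phi_{ij}(1,1)\ge\phi_{ij}(0,1)+\phi_{ij}(1,0)$, then $g_{ij}$ and $g_{ji}$ are both non-decreasing. Otherwise both are non-increasing.

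\section{Stable Step-Sizes via the Spectral Radius}
\label{sec:stable}
In this section we show that the max-marginal map is cocoercive on chains and on a few other trees, whatever the potentials. We write $\rho(T)$ for the spectral radius of the adjacency matrix of a tree $T$, and $\|\cdot\|$ for the Euclidean norm.

\begin{lemma}
\label{lem:coco}
Fix a tree $T$, its pairwise potentials, and $\gamma\ge0$. For all fields $x,x'$,
\[
\langle x-x',\,m(x)-m(x')\rangle\ \ge\ \Big(1-\frac{\rho(T)}2\Big)\,\|m(x)-m(x')\|^2 .
\]
\end{lemma}

\begin{proof}
Let $v=x-x'$ and $y=m(x)-m(x')$, and let $\delta_{ij}$ be the corresponding difference of the messages $\nu_{ij}$. By Eq.~\eqref{eq:dp},
\[
\langle v,y\rangle=\|y\|^2-\sum_{\text{edges }ij}e_{ij},\qquad e_{ij}=y_i\delta_{ji}+y_j\delta_{ij}.
\]
Fix an edge. The properties of $g_{ij}$ and $g_{ji}$ give $\xi,\eta\in[-1,1]$ with $\xi\eta\ge0$ such that
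\[
\delta_{ij}=\xi(y_i-\delta_{ji}),\qquad\delta_{ji}=\eta(y_j-\delta_{ij}).
\]
If $\xi\eta<1$, solving these equations yields
\begin{align*}
(1-\xi\eta)\,e_{ij}&=(\xi+\eta)y_iy_j-\xi\eta(y_i^2+y_j^2)\\
&\le(|\xi|+|\eta|-2\xi\eta)\,|y_iy_j|\ \le\ (1-\xi\eta)\,|y_iy_j| ,
\end{align*}
where the last step uses $(1-|\xi|)(1-|\eta|)\ge0$. If $\xi=\eta=\pm1$, then $y_i=\delta_{ji}+\xi\delta_{ij}$ and $y_j=\xi y_i$, so $e_{ij}=y_i^2=|y_iy_j|$. In both cases $e_{ij}\le|y_iy_j|$. The sum of $|y_iy_j|$ over the edges is at most $\frac12\rho(T)\|y\|^2$.
\end{proof}

\begin{theorem}
\label{thm:stable}
Suppose every tree in $\T$ has spectral radius at most $\rho<2$, and let $0<\alpha\le2-\rho$. For all binary potentials and all $\gamma\ge0$, the map $F$ is non-expansive on $x^{(0)}+\operatorname{range}\Pi$. Moreover,
\[
L_K(\gamma)\le 4dn\big(1+\alpha K\sqrt{nD}\big).
\]
For decompositions into chains this applies to every $\alpha\le4\sin^2\frac{\pi}{2n+2}$.
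\end{theorem}

\begin{proof}
Let $v=x-x'\in\operatorname{range}\Pi$ and $y=m(x)-m(x')$. Summing Lemma~\ref{lem:coco} over the trees gives
\[
\|F(x)-F(x')\|^2=\|v\|^2-2\alpha\langle v,y\rangle+\alpha^2\|\Pi y\|^2\le\|v\|^2-\alpha(2-\rho-\alpha)\|y\|^2\le\|v\|^2 .
\]
Now write $x=x^{(0)}+\theta$ and change every potential by at most $\epsilon$. The score of a tree labeling involves fewer than $2n$ potentials, so for fixed $\theta$ each $m^t_i$ changes by at most $4n\epsilon$. By non-expansiveness, the distance between the two values of $\theta$ grows by at most $4n\epsilon\alpha\sqrt D$ per iteration. Each $m^t_i$ is $1$-Lipschitz in each of the at most $n$ fields of its tree, hence $\sqrt n$-Lipschitz in $\theta$. A logit is a sum of at most $d$ such terms, which gives the bound. Finally, a chain with at most $n$ vertices has spectral radius at most $2\cos\frac\pi{n+1}$.
\end{proof}

By a theorem of Smith~\cite{smith}, the trees with $\rho(T)<2$ are the Dynkin diagrams $A_n$ (chains), $D_n$, $E_6$, $E_7$ and $E_8$.

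Bounds on the slopes of binary messages are a standard tool for proving convergence of belief propagation~\cite{mooij,baxter}. The matrix that takes $y$ to $v$ in Lemma~\ref{lem:coco} is the one in the weighted Ihara formula of Watanabe and Fukumizu~\cite{watanabe}, who relate it to the Hessian of the Bethe free energy. What we add is a bound in a fixed norm that does not depend on the potentials or on $\gamma$. The step from cocoercivity to non-expansiveness is classical~\cite{bauschke}.

\section{Exploding Gradients on Trees and Chains}
\label{sec:trees}
From now on $\gamma=0$. Our plan is to keep the forward pass inside one linear region of $F$, and to give that region an expanding eigenvalue.

\subsection{Linear Regions of the Update}
We use three attractive edge tables, in which all unlisted entries are zero. The formulas for $g$ hold when $|u|<1$.
\begin{itemize}
\item A \emph{void} edge has $\phi_{ij}=0$, so $g_{ij}=g_{ji}=0$.
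\item A \emph{tie} has $\phi_{ij}(0,1)=\phi_{ij}(1,0)=-1$, so $g_{ij}(u)=g_{ji}(u)=u$.
\item An \emph{arrow} $i\to j$ has $\phi_{ij}(1,0)=-1$, so $g_{ij}(u)=\max(u,0)$ and $g_{ji}(u)=\min(u,0)$.
\end{itemize}
A \emph{block} of a tree is a connected component of its ties, possibly a single vertex. Suppose that $\sum_i|x_i|<1$ and that every block incident to an arrow has positive total field. By induction from the leaves, the argument of $g$ at either end of an arrow is the total field of a block plus non-negative messages. So each arrow passes its argument forwards and sends zero backwards, and
\begin{equation}
\label{eq:reach}
m_i=\sum\{x_j:\ i\text{ can be reached from }j\text{ along ties and forward arrows}\}.
\end{equation}
The sum includes $j=i$.

We need two more operations. To give a tree the \emph{signs} $\sigma_i\in\{\pm1\}$, we swap the two labels in its edge tables at each vertex with $\sigma_i=-1$. The statement above then holds for $\sigma_ix_i$ and $\sigma_im_i$. Also, adding a number to the entries with $l_i=1$ of one edge table of $t$ at $i$ has the same effect as adding it to $x^t_i$. With $\psi=0$ we can thus start the iteration from any field vector $x$, by changing $\phi$ linearly in $x$ and by at most $2\|x\|_\infty$. This last operation keeps attractive edges attractive.

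Fix such edge tables. Let $X$ be a linear space of field vectors, and let $U:X\to\mathbb R^{N'}$ be a linear map with a linear right inverse that does not increase the maximum norm. We say that a matrix $M$ \emph{describes} the update if, for all sufficiently small $x\in X$ with $Ux>0$ entrywise,
\[
F(x)\in X,\qquad UF(x)=(I-\alpha M)Ux,
\]
and $m(x)$ is a fixed linear function of $Ux$. The logits are then a linear function $o(Ux)$, which we extend to complex vectors.

\begin{lemma}
\label{lem:explode}
Suppose that $M$ describes the update, is non-negative and irreducible, and has all row sums less than $1/\alpha$. If $Mv=\lambda v$ with $v\neq0$, then for all $K$,
\[
L_K(0)\ge\frac{\|o(v)\|_\infty}{3\|v\|_\infty}\,|1-\alpha\lambda|^K .
\]
\end{lemma}

\begin{proof}
By the Perron--Frobenius theorem, $Mu=\lambda_0u$ for some $u>0$ and $0<\lambda_0<1/\alpha$. Start from the image of $\epsilon u$ under the right inverse. While the fields stay small, $Ux^{(k)}=\epsilon(1-\alpha\lambda_0)^ku>0$. The increments of $x^{(k)}$ are linear in these vectors, so their norms sum to $O(\epsilon)$. For small $\epsilon$ the description therefore holds for all $k$.

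Fix $K$ and add $\delta\re v$ or $\delta\im v$ to $\epsilon u$. For small $\delta>0$ the description still holds up to iteration $K$. The potentials change by at most $2\delta\|v\|_\infty$. The logits change by the real or imaginary part of $\delta(1-\alpha\lambda)^Ko(v)$. One of these parts has at least $1/\sqrt2$ of the maximum norm of the whole, and $2\sqrt2<3$.
\end{proof}

We will look for eigenvalues with the help of the identity
\begin{equation}
\label{eq:euler}
|1-\alpha\lambda|^2=1+\alpha|\lambda|^2\big(\alpha-2\re(1/\lambda)\big).
\end{equation}
It expresses the familiar instability of explicit Euler steps on weakly damped oscillations, which also arises in residual networks~\cite{haber}.

\subsection{Two Trees per Vertex}
Let $T_1,T_2$ be trees on $\{1,\dots,n\}$ whose edges are all arrows, and let $c$ be a proper coloring of $T_2$ by $\mathbb Z_2$. Take the vertex set $\{1,\dots,n\}\times\mathbb Z_2$. For each $z\in\mathbb Z_2$, place a copy of $T_1$ on the vertices $(i,z)$ and a copy of $T_2$ on the vertices $(i,z+c_i)$. Edges of the first kind preserve the second coordinate and edges of the second kind change it, so every edge is covered exactly once. Give the copies of $T_2$ the sign $-1$ everywhere.

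Let $X$ consist of the fields equal to $u_i$ on the copies of $T_1$ and to $-u_i$ on the copies of $T_2$, and let $Ux=u$. Define $A_1$ by $(A_1)_{ji}=1$ for each arrow $i\to j$ of $T_1$, with zeros elsewhere, and put $J_1=(I-A_1)^{-1}$. Define $J_2$ likewise. By Eq.~\eqref{eq:reach}, the max-marginal differences for small $u>0$ are $J_1u$ and $-J_2u$. Hence the update is described by
\[
M=\tfrac12(J_1+J_2),\qquad o(u)=(J_1-J_2)u .
\]

The choice $T_1=T_2=T$ already shows that $2-\rho(T)$ is the exact limit for non-expansiveness in Theorem~\ref{thm:stable}. Indeed, let $y$ be the Perron vector of the adjacency matrix and $v=(I-A_1)y$. Then $\|v-\alpha Mv\|^2=\|v\|^2+\alpha(\alpha-2+\rho(T))\|y\|^2$. The next two choices give exponential growth.

\begin{theorem}
\label{thm:trees}
Let $T$ be a tree with $n$ vertices and $\rho(T)>2$. There are a graph decomposed into four copies of $T$ and a constant $c_T>0$ such that $L_K(0)\ge c_T(1+c_T\alpha)^K$ for all $K$ and all $0<\alpha\le1/n$.
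\end{theorem}

\begin{proof}
Let $T_1$ be any orientation of $T$ and let $T_2$ be its reverse. Then $J_2=J_1^\top$ and
\[
M=\tfrac12J_1^\top(2I-A_1-A_1^\top)J_1 .
\]
The adjacency matrix $A_1+A_1^\top$ has an eigenvalue above $2$, so the symmetric matrix $M$ has an eigenvalue $\lambda<0$. Its eigenvector $v$ has $o(v)\ne0$: otherwise $J_1v=Mv=\lambda v$, whereas all eigenvalues of $J_1$ equal $1$. The matrix $M$ is non-negative, and it is irreducible because $T$ is connected. Its diagonal entries are $1$ and its other entries are at most $1/2$, so its row sums are less than $n$. Lemma~\ref{lem:explode} applies.
\end{proof}

A star with five leaves already satisfies the hypothesis.

\begin{theorem}
\label{thm:chains}
Let $n$ be even and put $\alpha_n=4\sin^2(\pi/n)$. There is a graph decomposed into four chains of $n$ vertices such that, for all $K$ and all $0<\alpha\le1/n$,
\[
L_K(0)\ge\tfrac13\big(1+\alpha(\alpha/\alpha_n-1)\big)^{K/2}.
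\]
In particular, the growth is exponential when $\alpha_n<\alpha\le1/n$.
\end{theorem}

\begin{proof}
Let $T_1$ be the directed chain $1,\dots,n$, and let $T_2$ be the directed chain $n/2+1,\dots,n,1,\dots,n/2$. Together they contain a directed cycle through all vertices, so $M$ is irreducible. They end at different vertices, so its row sums are less than $n$. Put $\omega=e^{2\pi\ii/n}$ and $v_j=\omega^j$. Summing geometric series, with $\omega^{n/2}=-1$, gives
\[
(J_1v)_j=\frac{\omega(\omega^j-1)}{\omega-1},\qquad (J_2v)_j=\frac{\omega(\omega^j+1)}{\omega-1}.
\]
Thus $Mv=\lambda v$ with $1/\lambda=1-\omega^{-1}$, and $\|o(v)\|_\infty=2/|\omega-1|\ge1$. We have $2\re(1/\lambda)=|\lambda|^{-2}=\alpha_n$. Now apply Eq.~\eqref{eq:euler} and Lemma~\ref{lem:explode}.
\end{proof}

\section{Exploding Gradients on Pixel Grids}
\label{sec:grids}
The eigenvector in Theorem~\ref{thm:chains} is a wave that travels around a ring of overlapping chains. A pixel grid offers no such ring, and a wave is damped when it reaches the end of a chain. We therefore trap the wave in the middle of the rows, between two periodic patterns of potentials. This idea comes from optics, where a cavity between two Bragg mirrors confines light~\cite{photonic}. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

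\subsection{Two Reduced Models}
Both models depend on a pattern $\kappa_1,\dots,\kappa_N\in\{0,1\}$ with $\kappa_1=\kappa_N=1$. Their reduced state is $Ux=(p,q)\in\mathbb R^{2N}$, and we write
\[
a_j=\sum_{i\le j}p_i,\qquad b_j=\sum_{i\ge j}q_i .
\]
Edges that we do not mention are void, and fields at unused pixels are zero.

\paragraph{Strided model.}
This is the decomposition of~\cite{wang}. Each row and each column of the $n\times n$ grid carries one chain of stride-1 edges and two chains of stride-2 edges, so every pixel lies in four chains. Assume $4N\le n$, and split the first $4N$ pixels of row 1 into $N$ consecutive groups of four.

In the three horizontal chains of this row, edges within a group are ties. Edges between consecutive groups are arrows, which point right in the stride-1 chain and left in the stride-2 chains. In the stride-2 chains, the four pixels of group $j$ receive the signs $(-,-,-,-)$ if $\kappa_j=1$ and $(-,-,+,+)$ if $\kappa_j=0$. Each stride-2 chain thus has two pixels in group $j$, and their signs sum to $-2\kappa_j$.

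Row 2 is a copy of row 1. Rows 3 and 4 are copies with all signs reversed in all three chains. In the $4N$ used columns, every vertical edge of either stride within these four rows is a tie.

Let $p_j$ be the total field of group $j$ in the stride-1 chain of row 1. Let $q_j$ be the total of $\sigma_ix_i$ over group $j$ in a stride-2 chain of row 1. The space $X$ is defined by two conditions. First, both stride-2 chains give the same $q_j$. Second, in each column, the fields of each of the four kinds of chain have the form $(f,f,-f,-f)$ on rows 1--4. We get a right inverse of $U$ by placing each total on a single pixel and copying it to rows 2--4 with these signs.

For small $x\in X$ with $p,q>0$, every vertical block has total field zero, so all vertical max-marginal differences vanish. At pixel $i$ of group $j$ in row 1, the horizontal ones are $a_j$ and $\sigma_ib_j$. The two horizontal fields therefore decrease by $\alpha(3a_j-\sigma_ib_j)/4$ and $\alpha(3\sigma_ib_j-a_j)/4$. Summing over the group shows that $X$ is preserved and that the update is described by
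\begin{equation}
\label{eq:strided}
M(p,q)_j=\Big(3a_j+\kappa_jb_j,\ \tfrac12(\kappa_ja_j+3b_j)\Big).
\end{equation}
The logits in row 1 are $a_j+\sigma_ib_j$. The row sums of $M$ are at most $3N+1$, which is less than $n$ for $N\ge2$.

\paragraph{Plain model.}
Here $n$ is even, there are only stride-1 edges, and the sub-problems are the rows and columns. Assume $N<n$. Horizontal edges within the first $N$ columns are arrows, which point right in the top half of the grid and left in the bottom half. Column $j\le N$ consists of ties if $\kappa_j=1$. All edges are attractive.

The space $X$ consists of the vectors whose row fields in column $j$ are $p_j$ in the top half and $q_j$ in the bottom half, and whose column fields are the negatives of the row fields. By Eq.~\eqref{eq:reach}, the update is described by
\begin{equation}
\label{eq:plain}
2M(p,q)_j=
\begin{cases}
(a_j+p_j,\ b_j+q_j)&\text{if }\kappa_j=0,\\[2pt]
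\big(a_j+\frac n2(p_j+q_j),\ b_j+\frac n2(p_j+q_j)\big)&\text{if }\kappa_j=1 .
\end{cases}
\end{equation}
When $\kappa_j=0$, the logits in the top half of column $j$ are $a_j-p_j$. The row sums of $M$ are at most $(N+n)/2<n$.

In both models $M$ is non-negative. It is also irreducible: $p_j$ feeds $p_{j+1}$, $p_N$ feeds $q_N$, $q_j$ feeds $q_{j-1}$, and $q_1$ feeds $p_1$.

\subsection{A Trapped Eigenvector}
Set $(w_0,w_1)=(2/9,\,2/\sqrt{73})$ in the strided model and $(w_0,w_1)=(1,\,5/\pi)$ in the plain model. Given a real $\ell>0$ and integers $r,h$, put $\ell_\kappa=\lfloor w_\kappa\ell\rfloor$ and take the pattern
\begin{equation}
\label{eq:pattern}
(1^{\ell_1}0^{\ell_0})^r\ \ 0^h\ \ (0^{\ell_0}1^{\ell_1})^r ,
\end{equation}
where powers denote repetition. We call the middle run $0^h$ the \emph{cavity} and each bracketed word a \emph{period}. The length is $N\le h+6r\ell$.

\begin{lemma}
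\label{lem:trap}
There is an absolute constant $B\ge6$ with the following property. Let $\ell,r\ge B$. In the strided model take $h=\lceil B\ell\rceil$. In the plain model take $h=n/2$ and assume $h\ge B\ell$. Then $M$ has an eigenvalue $\lambda$ with $\ell/4\le|\lambda|\le\ell/2$ and an eigenvector $v=(p,q)$ such that:
\begin{enumerate}
\item[(i)] $c\le|a_j|,|b_j|\le C$ in the cavity;
\item[(ii)] $|a_j|,|b_j|\le C(3/4)^k$ in the $k$-th period from the cavity, on either side;
\item[(iii)] $|p_j|+|q_j|\le C(|a_j|+|b_j|)/\ell$ for all $j$.
\end{enumerate}
\end{lemma}

The proof is a calculation with $2\times2$ matrices, given in Appendix~\ref{app:trap}. The lemma implies $\|v\|_\infty\le C$. It also implies $\|o(v)\|_\infty\ge c$, because the logits in the cavity include both $a_j\pm b_j$ in the strided model, and $a_j(1-1/(2\lambda-1))$ in the plain model. So if the pattern fits in the grid and $\alpha\le1/n$, Lemma~\ref{lem:explode} and Eq.~\eqref{eq:euler} give
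\begin{equation}
\label{eq:goal}
\re(1/\lambda)\le\alpha/4\quad\Longrightarrow\quad L_K(0)\ge c\,(1+\alpha^2\ell^2/32)^{K/2}.
\end{equation}
It remains to bound $\re(1/\lambda)$. For this we use two identities that follow by telescoping:
\begin{equation}
\label{eq:tele}
2\re\sum_j\bar a_jp_j=|a_N|^2+\|p\|^2,\qquad 2\re\sum_j\bar b_jq_j=|b_1|^2+\|q\|^2 .
\end{equation}

\begin{theorem}
\label{thm:strided}
There are absolute constants $C_0,c>0$ such that the following holds for the decomposition of the $n\times n$ grid, $n\ge4$, into chains of strides 1 and 2. If $C_0\log^2n/n^2\le\alpha\le1/n$ and $s=\alpha n$, then for all $K$,
\[
L_K(0)\ge c\,\Big(1+\frac{c\,s^2}{\log^2(e/s)}\Big)^K .
\]
\end{theorem}

\begin{proof}
Take the eigenvector of Lemma~\ref{lem:trap}. Multiply the two eigenvalue equations from Eq.~\eqref{eq:strided} by $\bar a_j/\lambda$ and $2\bar b_j/\lambda$, and sum. By Eq.~\eqref{eq:tele},
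\[
\re(1/\lambda)\sum_j\big(3|a_j|^2+3|b_j|^2+2\kappa_j\re\bar a_jb_j\big)=\tfrac12\big(|a_N|^2+\|p\|^2\big)+|b_1|^2+\|q\|^2 .
\]
The sum on the left is at least $2\sum_j(|a_j|^2+|b_j|^2)\ge c\ell$ by (i). By (i)--(iii), the right side is at most $C((3/4)^{2r}+1/\ell)$.

Choose $r=\lceil A\log(e/s)\rceil$ for a constant $A\ge B$, and $\ell=n/(32r)$. When $\ell\ge B$ we have $N\le8r\ell=n/4$, so the pattern fits, and
\[
\re(1/\lambda)\le \frac{Cr(3/4)^{2r}}{n}+\frac{Cr^2}{n^2}.
\]
Fix $A$ so large that the first term is at most $s/(8n)=\alpha/8$ for all $s\in(0,1]$. For $C_0\ge1$ we have $s\ge1/n$, so $r=O(\log n)$. The second term is then at most $\alpha/8$ if $C_0$ is large. The hypothesis also forces $n\ge C_0\log^2n$, so a large $C_0$ ensures $\ell\ge B$. Now Eq.~\eqref{eq:goal} applies with $\alpha\ell=s/(32r)$.
\end{proof}

The strided model uses repulsive edges and overlapping chains. The next result shows that neither is needed at step-size $1/n$.

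\begin{theorem}
\label{thm:plain}
There are absolute constants $C_0,c>0$ such that the following holds for the decomposition of the 4-connected $n\times n$ grid, $n$ even, into rows and columns. If $C_0n^{-4/3}\le\alpha\le1/n$ and $s=\alpha n$, then $L_K(0)\ge c\,(1+cs^4)^K$ for all $K$. This holds even if all edges are required to be attractive.
\end{theorem}

\begin{proof}
Take the eigenvector of Lemma~\ref{lem:trap}. Multiply the eigenvalue equations from Eq.~\eqref{eq:plain} by $\bar p_j$ and $\bar q_j$, and sum. By Eq.~\eqref{eq:tele},
\[
2\re\lambda\,\|v\|^2\le\tfrac32\|v\|^2+\tfrac12\big(|a_N|^2+|b_1|^2\big)+\frac n2\sum_{\kappa_j=1}|p_j+q_j|^2 .
\]
If $\kappa_j=1$, then $p_j+q_j=(a_j+b_j)/(2\lambda-n)$, where $|2\lambda-n|\ge n/2$. These indices lie outside the cavity, so by (ii) the last term is at most $C\ell/n$. In the cavity $p_j=a_j/(2\lambda-1)$, so (i) gives $\|v\|^2\ge cn/\ell^2$. Dividing by $2|\lambda|^2\|v\|^2$, we obtain
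\[
\re(1/\lambda)\le\frac{C(3/4)^{2r}}n+\frac{C\ell}{n^2}+\frac C{\ell^2}.
\]
Choose $r=\lceil A\log(e/s)\rceil$ and $\ell=\epsilon sn$. First fix $A\ge B$ so that the first term is at most $\alpha/12$. Next fix $\epsilon$ so small that the second term is at most $\alpha/12$ and $6r\ell<n/2$. This is possible because $rs\le A+1$, and it gives both $N<n$ and $n/2\ge B\ell$. Finally, $s^3n\ge C_0^3$, so for large $C_0$ the third term is at most $\alpha/12$ and $\ell\ge B$. Now Eq.~\eqref{eq:goal} applies with $\alpha\ell=\epsilon s^2$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We studied which monotone step-sizes of parallel dual-decomposition also keep gradients under control on binary CRFs. For the grid architecture of~\cite{wang}, the boundary between linear and exponential growth within $(0,1/n]$ lies at $n^{-2}$, up to a factor $O(\log^2n)$. For general trees, a safe step-size exists below spectral radius $2$ and can fail to exist above it. These are worst-case results. Our examples converge to ties, the neighborhoods on which we exhibit large gradients shrink with $K$, and we make no claim about how often training meets them. It remains open to treat trees of spectral radius exactly $2$, to decide whether the logarithmic factor is necessary, and to close the gap between $n^{-2}$ and $n^{-4/3}$ for rows and columns.

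\begin{thebibliography}{99}\small
\bibitem{bauschke} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.
\bibitem{baxter} J.~S.~H. Baxter. DeepFlow: Two convergent differentiable approaches for pairwise conditional random fields. arXiv:2610.16546, 2026.
\bibitem{haber} E. Haber and L. Ruthotto. Stable architectures for deep neural networks. \emph{Inverse Problems}, 34(1), 2017.
\bibitem{photonic} J.~D. Joannopoulos, S.~G. Johnson, J.~N. Winn, and R.~D. Meade. \emph{Photonic Crystals: Molding the Flow of Light}. Princeton University Press, 2nd edition, 2008.
\bibitem{kw} V. Kolmogorov and M. Wainwright. On the optimality of tree-reweighted max-product message-passing. In \emph{Proc. of UAI}, 2005.
\bibitem{komodakis} N. Komodakis, N. Paragios, and G. Tziritas. MRF optimization via dual decomposition: Message-passing revisited. In \emph{Proc. of ICCV}, 2007.
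\bibitem{mehmood} S. Mehmood, F. Knoll, and P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733, 2026.
\bibitem{mensch} A. Mensch and M. Blondel. Differentiable dynamic programming for structured prediction and attention. In \emph{Proc. of ICML}, 2018.
\bibitem{mooij} J.~M. Mooij and H.~J. Kappen. Sufficient conditions for convergence of the sum-product algorithm. \emph{IEEE Transactions on Information Theory}, 53(12):4422--4437, 2007.
\bibitem{scieur} D. Scieur, Q. Bertrand, G. Gidel, and F. Pedregosa. The curse of unrolling: Rate of differentiating through optimization. In \emph{Proc. of NeurIPS}, 2022.
\bibitem{smith} J.~H. Smith. Some properties of the spectrum of a graph. In \emph{Combinatorial Structures and their Applications}, pages 403--406. Gordon and Breach, 1970.
\bibitem{sontag} D. Sontag and T. Jaakkola. Tree block coordinate descent for MAP in graphical models. In \emph{Proc. of AISTATS}, 2009.
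\bibitem{vw} V. Vor\'a\v{c}ek and T. Werner. Convergence of some convex message passing algorithms to a fixed point. In \emph{Proc. of ICML}, 2024.
\bibitem{wainwright} M.~J. Wainwright. Estimating the ``wrong'' graphical model: Benefits in the computation-limited setting. \emph{Journal of Machine Learning Research}, 7:1829--1859, 2006.
\bibitem{wang} S. Wang, V. Lokhande, M. Singh, K. Kording, and J. Yarkony. End-to-end training of CNN-CRF via differentiable dual-decomposition. arXiv:1912.02937, 2019.
\bibitem{watanabe} Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. In \emph{Proc. of NIPS}, 2009.
\bibitem{yarkony} J. Yarkony, C. Fowlkes, and A. Ihler. Covering trees and lower-bounds on quadratic assignment. In \emph{Proc. of CVPR}, 2010.
\bibitem{crfrnn} S. Zheng, S. Jayasumana, B. Romera-Paredes, V. Vineet, Z. Su, D. Du, C. Huang, and P.~H.~S. Torr. Conditional random fields as recurrent neural networks. In \emph{Proc. of ICCV}, 2015.
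\end{thebibliography}

\appendix
\section{Construction of the Trapped Eigenvector}
\label{app:trap}
\begin{proof}[Proof of Lemma~\ref{lem:trap}]
We look for $\lambda=\ell/\zeta$ with $|\zeta-\ii\pi|\le1/2$, which gives the stated bounds on $|\lambda|$. All limits below are taken as $\ell\to\infty$, and in the plain model also $\ell/n\to0$. They are uniform in $\zeta$, and a large $B$ brings us as close to them as we need.

\emph{Transfer matrices.} The equation $Mv=\lambda v$ is equivalent to $(p_j,q_j)^\top=R_{\kappa_j}(a_j,b_j)^\top$ for all $j$. In the strided model,
\[
R_\kappa=\frac1\lambda\begin{pmatrix}3&\kappa\\ \kappa/2&3/2\end{pmatrix}.
\]
In the plain model,
\[
R_0=\frac{I}{2\lambda-1},\qquad
R_1=\frac1{4\lambda}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+\frac1{4\lambda-2n}\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
All these matrices are $O(1/\ell)$, which gives (iii).

Put $Y_j=(a_j,b_{j+1})^\top$ for $0\le j\le N$. Then $Y_j-Y_{j-1}=(p_j,-q_j)^\top$ and $(a_j,b_j)^\top=Y_{j-1}+(p_j,0)^\top$. The equations at index $j$ can therefore be solved for $Y_j$, giving
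\begin{equation}
\label{eq:transfer}
Y_j=\big(I+\diag(1,-1)R_{\kappa_j}+O(\ell^{-2})\big)Y_{j-1}.
\end{equation}
This matrix is invertible and analytic in $\zeta$, and it is diagonal when $\kappa_j=0$. Eigenvectors of $M$ correspond to non-zero solutions with $a_0=b_{N+1}=0$.

We have $\ell\diag(1,-1)R_\kappa\to\zeta G_\kappa$, where
\[
G_\kappa=\begin{pmatrix}3&\kappa\\-\kappa/2&-3/2\end{pmatrix}\ \text{(strided)},\qquad
G_0=\frac12\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad G_1=\frac14\begin{pmatrix}1&-1\\1&-1\end{pmatrix}\ \text{(plain)}.
\]
Hence the transfer matrix across $\ell_\kappa$ indices of type $\kappa$ tends to $\exp(\zeta w_\kappa G_\kappa)$. Let $E_\kappa$ be this limit at $\zeta=\ii\pi$.

\emph{One period.} In the strided model, $H_\kappa=2w_\kappa(G_\kappa-\frac34I)$ satisfies $H_\kappa^2=I$. So $E_\kappa$ is $H_\kappa$ times a scalar of modulus one, and
\[
H_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad H_0H_1=\frac1{\sqrt{73}}\begin{pmatrix}9&4\\2&9\end{pmatrix}.
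\]
The last matrix has eigenvalues $(9\pm2\sqrt2)/\sqrt{73}$, whose product is $1$. In the plain model $G_1^2=0$, so $E_0=\diag(\ii,-\ii)$ and $E_1=I+5\ii G_1$. Then $E_0E_1$ has trace $-5/2$ and determinant $1$, so its eigenvalues are $-2$ and $-1/2$. In both models the eigenvalues of $E_0E_1$ have moduli $\tau$ and $1/\tau$ with $\tau>4/3$. Also, $E_0$ is diagonal and both off-diagonal entries of $E_1$ are non-zero.

Let $S_-(\zeta)$ be the transfer matrix across a left period of the pattern~\eqref{eq:pattern}. Let $S_+(\zeta)$ be the inverse of the transfer matrix across a right period. At $\zeta=\ii\pi$ they tend to $E_0E_1$ and $(E_1E_0)^{-1}$. Both limits have eigenvalues of moduli $\tau^{\pm1}$ and two non-zero off-diagonal entries. Their left and right eigenvectors thus have no zero coordinate, so their dominant spectral projections have no zero entry.

By continuity of simple eigenvalues and their projections, we can fix a closed disc $\Delta$ about $\ii\pi$, of radius at most $1/2$, on which the following holds sufficiently near the limit. Each $S_\pm(\zeta)$ has one eigenvalue $\tau_\pm(\zeta)$ of modulus above $4/3$ and one of modulus below $1$. Each entry of its dominant projection is within $1\%$ of its limiting value at $\ii\pi$.

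\emph{Matching across the cavity.} Propagating the two boundary conditions to the ends of the cavity gives the vectors
\[
P=S_-^r(0,1)^\top,\qquad Q=S_+^r(1,0)^\top .
\]
For large $r$, every coordinate of $\tau_-^{-r}P$ and of $\tau_+^{-r}Q$ is within $2\%$ of a fixed non-zero number. Hence $\chi=Q_1P_2/(Q_2P_1)$ has an analytic logarithm on $\Delta$, bounded by a constant that does not depend on $B$.

Write the transfer matrix at one cavity index as $\diag(e^{\omega_1},e^{\omega_2})$, with $\omega_1,\omega_2=O(1/\ell)$. Then $\ell(\omega_1-\omega_2)\to\beta\zeta$, where $\beta=9/2$ in the strided model and $\beta=1$ in the plain model. The two boundary conditions are compatible exactly when
\begin{equation}
\label{eq:match}
e^{h(\omega_1-\omega_2)}=\chi .
\end{equation}
Choose an integer $k_0$ with $|2\pi k_0\ell/h-\beta\pi|\le\pi\ell/h$, and consider the analytic function
\[
f(\zeta)=\ell(\omega_1-\omega_2)-\frac\ell h\big(\log\chi+2\pi\ii k_0\big).
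\]
Since $h\ge B\ell$, it differs from $\beta(\zeta-\ii\pi)$ by $o(1)+O(1/B)$ on $\Delta$. For a sufficiently large $B$, which we now fix, Rouch\'e's theorem gives a zero of $f$ in $\Delta$. This zero satisfies Eq.~\eqref{eq:match}, so it yields an eigenvector.

\emph{Size of the eigenvector.} Normalize it so that $Y=\tau_-^{-r}P$ at the left end of the cavity. In the strided model $h\omega_1$ and $h\omega_2$ are bounded, because $h=\lceil B\ell\rceil$. In the plain model $e^{\omega_2}=1-1/(2\lambda-1)=e^{-\omega_1}$, so Eq.~\eqref{eq:match} shows that $h\re\omega_1=-h\re\omega_2=\frac12\log|\chi|$ is bounded. In both cases the moduli of the two coordinates stay between positive constants throughout the cavity, which is (i).

At a distance of $k$ periods to the left of the cavity, $Y=\tau_-^{-r}S_-^{r-k}(0,1)^\top$, whose norm is at most $C(3/4)^k$. At the right end of the cavity, $Y$ is a bounded multiple of $\tau_+^{-r}Q$, so the same estimate holds on the right. A period has $O(\ell)$ indices, so by Eq.~\eqref{eq:transfer} the norm of $Y$ changes by at most a constant factor within it. This proves (ii).
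\end{proof}

\end{document}
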